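# Infinite attention on long inputs: what short sequences determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide networks with infinitely many attention heads are described by NNGP and NTK kernels which accept sequences of any length. We ask how much such a model knows about long sequences once it has been fitted on those of length at most $n$. Under the standard $d^{-1/2}$ scaling, we show that the error at every length is at most $1+o(1)$ times the error on short sequences, plus $\exp\{-(1-o(1))\log^2 n/(4\sigma^2)\}$ times its kernel norm. Here $\sigma$ is the largest standard deviation of a difference between two attention logits. The bound holds at every depth, for vocabularies of any size, and with structured positional encodings. Its leading constant is optimal at every depth. On a finite vocabulary with independent embeddings, residual networks have worst-case posterior variance $\exp\{-\Theta(\log^2 n)\}$, and we find the exact constant for one layer and two letters. Under the $d^{-1}$ scaling, the variance is instead exponentially small in $n$.

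## 1 Introduction

Hron et al. (2020) derived the neural network Gaussian process (NNGP) kernel and the neural tangent kernel (NTK) of attention networks with infinitely many heads, and made both available for variable-length inputs. A single Gaussian process thus assigns correlated values to sequences of all lengths. We ask how strong this dependence is: *if the process is observed on every sequence of length at most $n$, how much uncertainty remains about the longer ones?*

Existing guarantees for length generalisation concern finite networks. Huang et al. (2025) show that some finite training length suffices for an idealised learner, and Yang et al. (2026) and Henry et al. (2026) study this length in discrete models. Closest to us are Izzo et al. (2025), who obtain error $\varepsilon$ from training length polynomial in $1/\varepsilon$ for causal transformers with one or two layers, and Levin & Chandrasekaran (2026), who treat permutation invariant transformers by subsampling. Both replace a long input by a short one on which the network behaves similarly. Such a replacement cannot in general be more accurate than order $1/n$, since no short sequence contains a token with frequency $1/(2n)$.

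Two other works are related. Chierichetti et al. (2024) show that subsets of size about $\sqrt N$ approximately determine a random choice among $N$ items, of which a single softmax is an example. Davidovich & Ringel (2026) give computational obstructions to extrapolation by infinitely wide transformers. Neither bounds the posterior variance uniformly in the length.

To see what to expect, consider one head and a sequence consisting of one special token, the needle, and $N-1$ copies of another token. The needle receives attention

$$\frac{e^{g}}{e^{g}+N-1},$$

where $g$ is the gap between the two logits. If $g$ is well above $\log n$, this weight is close to one at all training lengths, yet tends to zero as $N$ grows. Under the $d^{-1/2}$ scaling, $g\sim\mathcal N(0,\sigma^2)$ across heads. The fraction of heads with $g>\log n$ is therefore about $\exp\{-\log^2n/(2\sigma^2)\}$.

We prove that this example is the worst case. Neither depth, nor a large vocabulary, nor word order makes stable extrapolation harder to leading order. Accuracy $\varepsilon$ at all lengths is obtained from training length

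$$n=\exp\bigl\{(2\sigma+o(1))\sqrt{\log(1/\varepsilon)}\bigr\},$$

which is smaller than every power of $1/\varepsilon$, and the constant $2\sigma$ cannot be reduced. We also show that exact observations improve only the constant in the exponent.

**Table 1: Overview of the results.** $V_n$ is the worst-case posterior variance defined in Equation (1).

| Network | Vocabulary | Bound | Result |
|---|---|---|---|
| $d^{-1/2}$, any depth | any | $V_n\le e^{-(1/2-o(1))\log^2n/\sigma^2}$ | Theorem 1 |
| $d^{-1/2}$, residual, any depth | finite, independent embeddings | $V_n\ge e^{-C\log^2n}$ | Theorem 2 |
| $d^{-1/2}$, one layer, NNGP | two letters | $V_n=e^{-(8+o(1))\log^2n/\sigma^2}$ | Theorem 3 |
| $d^{-1}$, any depth | any | $V_n\le Ce^{-cn}$ | Proposition 4 |
| $d^{-1/2}$, one layer, NNGP | dense in an open set | $V_3=0<V_2$ | Proposition 5 |

## 2 Definitions and notation

**Inputs:** The vocabulary $\Sigma$ is countable, and each $y\in\Sigma$ has an embedding $e_y$ in a separable Hilbert space, with $\sup_y\|e_y\|<\infty$. The embedding may include any tokenwise network. An input of length $N$ is a pair $(x,a)$, where $x\in\Sigma^N$ and $a\in[N]$ is the position at which the output is read.

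**Features:** We write the kernels as $\kappa_{ab}(x,x')=\langle h_a(x),h_b(x')\rangle$ and $\Theta_{ab}(x,x')=\langle\psi_a(x),\psi_b(x')\rangle$. Initially $h_a=e_{x_a}$, and $\psi_a$ is a bounded function of $x_a$. It is convenient to give position $i$ a weight $w_i\ge0$, with $|w|:=\sum_iw_i>0$. The actual network has equal weights.

**Layers:** A network is a finite composition of the maps $(h,\psi)\mapsto(h',\psi')$ below, including at least one attention layer. Constant rescalings are allowed, and $\alpha\in(0,1)$. Each layer has its own isonormal process $W$, that is, a centred Gaussian process with $\mathbb E[W(u)W(v)]=\langle u,v\rangle$. Random features are regarded as elements of $L^2$.

- *Attention.* With $G_{ai}=\beta W(h_a\otimes h_i)$, let
$$[v]_a=\frac{\sum_iw_ie^{G_{ai}}v_i}{\sum_iw_ie^{G_{ai}}},\qquad [u;v]_a=[u\otimes v]_a-[u]_a\otimes[v]_a .$$
Then $h'_a=[h]_a$ and
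$$\psi'_a=\sqrt2\,[h]_a\oplus[\psi]_a\oplus\bigl(\beta(\sqrt2h_a\oplus\psi_a)\otimes[h;h]_a\bigr)\oplus\bigl(\beta h_a\otimes[h;\psi]_a\bigr).$$
Taking inner products gives the $d^{-1/2}$ softmax kernels of Hron et al. (2020), with $\beta=\sigma_Q\sigma_K$. The case $\beta=0$ is global average pooling.
- *Structured positional encoding.* $h'_a=\sqrt\alpha\,h_a\oplus\sqrt{1-\alpha}\,\mathrm{pe}\bigl(\sum_{i\le a}w_i/|w|\bigr)$, and likewise for $\psi$. Here $\langle\mathrm{pe}(s),\mathrm{pe}(s')\rangle=\rho e^{-\varphi(s-s')^2}$. For equal weights, this is their encoding of the relative position $a/N$.
- *Dense.* $h'_a=\phi(W(h_a\oplus b))$ and $\psi'_a=\phi'(W(h_a\oplus b))\,(h_a\oplus b\oplus\psi_a)$, with $b\in\mathbb R$. We assume that $\phi$ is entire and $|\phi(z)|\le C(1+|z|)^Ce^{C|\operatorname{Im}z|^2}$, which holds for erf, GELU and polynomials.
- *Layer normalisation.* Both features are divided by $(\epsilon+\|h_a\|^2)^{1/2}$, with $\epsilon>0$.
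- *Skip connection.* The input and output of a block are combined as $\sqrt\alpha\,h\oplus\sqrt{1-\alpha}\,h'$, and likewise for $\psi$.

**Logit scale:** Throughout, $\sigma>0$ is a number such that
$$\operatorname{Var}(G_{ai}-G_{aj})=\beta^2\|h_a\|^2\|h_i-h_j\|^2\le\sigma^2$$
in every attention layer, for all $x,w,a,i,j$. Such a number exists because all features are bounded. If the inputs of each attention layer are normalised, we can take $\sigma=2\max\beta$.

**NNGP/NTK:** After a linear readout, the NNGP feature is $\Phi=h$ and the NTK feature is $\Phi=h\oplus\psi$. We write $K$ for either kernel. Its reproducing kernel Hilbert space consists of the functions $f(x,a)=\langle u,\Phi_a(x)\rangle$, with $\|f\|_K$ the least possible $\|u\|$. Calling an input *short* if its length is at most $n$, we define

$$V_n:=\sup_{(x,a)}\ \sup\{f(x,a)^2:\ \|f\|_K\le1,\ f=0\text{ on short inputs}\}.\tag{1}$$

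The inner supremum is the squared distance from $\Phi_a(x)$ to the span of the short features. For the NNGP, it is the posterior variance given all short inputs. For either kernel, it is the worst-case squared error of minimum norm interpolation over targets of unit norm.

## 3 Attention and length generalisation

This section states the results for the $d^{-1/2}$ scaling. The proofs are in Appendix A.

### 3.1 Upper bound at every depth

For an input $X=(x,a)$, define the random *excerpt* $X^\pi$ by keeping position $a$, and keeping every other position independently with probability $\pi$. The order is preserved and positional encodings are recomputed, so $X^\pi$ is an ordinary input, of length $|X^\pi|$.

**Theorem 1 (Length generalisation).** *There are $C$ and $n_0$, depending only on the architecture, $\sigma$, and the bound on the initial features, such that the following holds. For all $N>n\ge n_0$, all random inputs $X$ of length $N$, all $p\in[1,\infty]$, and all $f$ with $\|f\|_K<\infty$,*

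$$\|f(X)\|_p\le\Bigl(1+\frac C{\log n}\Bigr)\sup_{0<\pi\le1}\bigl\|f(X^\pi)\mathbb 1_{|X^\pi|\le n}\bigr\|_p+\varepsilon_n\|f\|_K,$$

*where*
$$\varepsilon_n=\exp\Bigl\{-\frac{\log^2n}{4\sigma^2}+C\log^{3/2}n\Bigr\}.$$
*In particular, $V_n\le\varepsilon_n^2$.*

One should think of $f$ as the difference between a predictor and its target. The case $p=\infty$ compares worst-case errors. The case $p=2$ compares the test risk on long documents with the risk on their short excerpts, with no assumption on the distribution of the documents. If the tokens are i.i.d. and the output is read at the last position, the excerpts are simply shorter i.i.d. sequences.

The proof shows that the mean of $f$ over excerpts is nearly a polynomial in the inverse length, which can then be extrapolated. This is the principle of the higher order jackknife (Schucany et al., 1971), and fixed order expansions for smooth functionals of measures appear in Chassagneux et al. (2022). We need order about $\log n$, with the exact growth rate of the remainder. An expansion to order $J$ involves $2J$ derivatives, and bounding each one separately costs $e^{4\sigma^2J^2}$. We reduce this to $e^{\sigma^2J^2}$ by recognising half of the factors as a likelihood and applying a regret bound from online learning.

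### 3.2 Limitations of training on short sequences

We call a network *residual* if its first layer is attention with $\beta>0$, and every later attention or dense layer is bypassed by a skip connection.

**Theorem 2 (No finite length suffices).** *Let $2\le|\Sigma|<\infty$, and let the embeddings be linearly independent. For every residual network and either kernel, $V_n\ge\exp\{-C\log^2n\}$ for some $C$ and all large $n$. Hence $V_n=\exp\{-\Theta(\log^2n)\}$.*

Linear independence holds, for instance, for the usual randomly initialised embedding table, whose limiting embeddings are orthogonal. With two letters we can identify the constants.

**Theorem 3 (Exact constants).** *Let $\Sigma=\{0,1\}$, with $e_0,e_1$ linearly independent and $\|e_0\|\ge\|e_1\|$. Set $\sigma_1=\beta\|e_0\|\|e_1-e_0\|$, where $\beta>0$ belongs to the first layer.*

**(I)** *For every residual network, either kernel, and all large $n$, there is an $f$ with $\|f\|_K\le1$ and $|f|\le e^{-\log^3n}$ on all short inputs, such that*
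$$|f(x,a)|\ge\exp\Bigl\{-\frac{\log^2n}{4\sigma_1^2}-C\log n\log\log n\Bigr\}$$
*at an input of length $O(n\log^8n)$.*

**(II)** *For the NNGP of a single attention layer,*
$$\log V_n=-\frac{8\log^2n}{\sigma_1^2}+O(\log n\log\log n).$$
*This rate is attained by a single $1$ among $16n^4$ zeros.*

Attention takes convex combinations, so it increases neither $\max_a\|h_a\|$ nor $\max_{i,j}\|h_i-h_j\|$. The same is true with a skip connection. For a stack of residual attention layers with a common $\beta$, we may therefore take $\sigma=\sigma_1$. Part (I) then shows that the leading constant in Theorem 1 is optimal at every depth.

Part (II) measures the value of exact observations. To leading order, $\varepsilon_n^2$ is the fraction of heads whose logit gap exceeds $\log n$, whereas $V_n$ is the fraction whose gap exceeds $4\log n$. By part (I), this gain is lost under training errors as small as $e^{-\log^3n}$.

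## 4 Beyond Gaussian logits and finite vocabularies

### 4.1 The $d^{-1}$ scaling

Under the $d^{-1}$ scaling of Yang (2019), with tied queries and keys as in Hron et al. (2020), the logits are deterministic: $G_{ai}=\beta\langle h_a,h_i\rangle$. The features become $h'_a=[h]_a$ and $\psi'_a=\sqrt2[h]_a\oplus[\psi]_a$.

**Proposition 4.** *If all attention layers use the $d^{-1}$ scaling, then $V_n\le Ce^{-cn}$ for either kernel. The constants $C,c>0$ depend only on the architecture and the bound on the initial features.*

Comparison with Theorem 2 separates the two scalings. The random logits, which Hron et al. favour for their expressivity, also make long sequences less predictable from short ones.

### 4.2 Continuously distributed tokens

The restriction on the vocabulary in Theorem 2 cannot simply be dropped.

**Proposition 5.** *Let $\Sigma$ be a countable dense subset of a nonempty bounded open set in $\mathbb R^{d^0}$, and let $e_y=y$. For the NNGP of a single $d^{-1/2}$ attention layer with $\beta>0$, we have $V_3=0$ and $V_2>0$.*

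In this setting, sequences of three tokens determine the process at all lengths.

## 5 Conclusion

How far infinite attention extrapolates is governed by the Gaussian tail of its logits. We found the optimal rate of stable extrapolation at every depth, and the order of the logarithm of the posterior variance on finite vocabularies.

The results are asymptotic, and the lower order constants depend on the architecture. They do not cover causal masks, convolutions, or ReLU outside the embedding. We know the exact constant for noiseless observations only in the setting of Theorem 3(II).

## A Proofs

**Notation:** Constants $C,c>0$ may change between lines. In A.1 and A.3 they do not depend on $x$, $N$, $w$, or the order of expansion $J\ge2$. For a tuple of positions $I=(i_1,\dots,i_j)$, possibly with repetitions, we write $|I|=j$ and $\partial_I=\partial_{w_{i_1}}\cdots\partial_{w_{i_j}}$. We use $\varsigma(y)=1/(1+e^{-y})$.

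**Proof technique:** Every feature is homogeneous of degree zero in $w$. If $w$ is a multiple of the indicator of a set $S$, the features at positions in $S$ are exactly those of the subsequence $x_S$, including its positional encodings. Deleting tokens can thus be studied by differentiating in $w$. Two standard results used below are stated in A.4.

### A.1 Upper bound under the $d^{-1/2}$ scaling

Let $f=\langle u,\Phi\rangle$ with $\|u\|\le1$, and fix an input $(x,a)$ of length $N$. Set $\delta=1/N$ and

$$F(w)=\chi(|w|)\,\langle u,\Phi_a(x;w)\rangle,\qquad \chi(s)=\bigl(1-4(s-1)^2\bigr)_+^{2J+1}.$$

The cutoff $\chi$ is $C^{2J}$ and supported on $[\frac12,\frac32]$, with $0\le\chi\le\chi(1)=1$. Cauchy's estimate gives $|\chi^{(j)}|\le C^Jj!$ for $j\le2J$.

For $t\ge\delta$, put $\pi=\delta/t$ and $w_a=t$. Let the other weights independently equal $t$ with probability $\pi$, and zero otherwise. Define

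$$\mu(t):=\mathbb EF(w)=\mathbb E\bigl[\chi(t|X^\pi|)f(X^\pi)\mid X=(x,a)\bigr].$$

**Lemma 6 (Expansion in the inverse length).** *There is a polynomial $P$ of degree less than $J$, with $P(\delta)=f(x,a)$, such that*
$$|\mu(t)-P(t)|\le t^J\exp\{\sigma^2J^2+CJ^{3/2}\}\qquad\text{for }\delta\le t\le J^{-2}.$$

*Proof of Theorem 1.* By scaling, assume $\|f\|_K\le1$, and let $\tau$ be the supremum in the statement. Take
$$J=\lceil\log n/(2\sigma^2)\rceil,\qquad t_0=4/n,\qquad t_1=t_0\log^4n.$$
For $t\ge t_0$ we have $N\pi\le n/4$, so
$$\mathbb P(|X^\pi|>n\mid X)\le\binom Nn\pi^n\le(e/4)^n.$$
Since $f$ is bounded, $\|\mu(t)\|_p\le\tau+C(e/4)^n$, where the norm is taken over $X$. By Lemma 6, on $[t_0,t_1]$,

$$\|P(t)\|_p\le\tau+C(e/4)^n+t_1^Je^{\sigma^2J^2+CJ^{3/2}}\le\tau+\exp\Bigl\{-\frac{\log^2n}{4\sigma^2}+C\log^{3/2}n\Bigr\}.$$

Lemma 10 bounds $\|f(X)\|_p=\|P(\delta)\|_p$ by this quantity times
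$$\Bigl(\frac{\log^2n+1}{\log^2n-1}\Bigr)^J\le1+\frac C{\log n}.$$
For the bound on $V_n$, take $X$ deterministic and $\tau=0$. ∎

The rest of this section proves Lemma 6.

#### A.1.1 Derivatives of the features

For the $\ell$th attention layer, with input $h$, define

$$k_i^\ell(w)=\beta\max_b\|h_b(w)\|\,h_i(w),\qquad r_i^\ell(g;w)=\frac{|w|\,e^{\langle g,k_i^\ell(w)\rangle}}{\sum_jw_je^{\langle g,k_j^\ell(w)\rangle}}.$$

Then $\|k_i^\ell-k_j^\ell\|\le\sigma$, and hence $r_i^\ell(g;w)\le e^{\sigma\|g\|}$. With $q=2+1/J$, set

$$B_I(w)=\max\ \prod_T\ \sup_g\Bigl[e^{-\|g\|^2/(2q)}\prod_{s\in T}r_{i_s}^{\ell(T)}(g;w)\Bigr].\tag{2}$$

The maximum is over partitions of $\{1,\dots,|I|\}$ into blocks $T$, each labelled by an attention layer $\ell(T)$. Taking $g=0$ shows $B_I\ge1$, and concatenating partitions shows $B_IB_{I'}\le B_{(I,I')}$.

**Lemma 7 (Derivative propagation).** *Every feature $v$ of the network is smooth in $w$, and*
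$$\|\partial_Iv(w)\|\le CJ^{C|I|}B_I(w)\qquad\text{for }|w|=1,\ |I|\le2J.\tag{3}$$

*Proof.* We use induction over the layers, writing $j=|I|$.

*Deterministic operations.* Bounded constants satisfy (3). The property is preserved by direct sums and, by the Leibniz rule, by bounded bilinear maps. It is also preserved by composing a scalar with a function whose $m$th derivative is bounded by $C^{m+1}m!$ on the relevant range, since Faà di Bruno's formula has at most $j^j$ terms. This covers layer normalisation. It covers positional encodings too, because the $j$th derivatives of $\sum_{i\le a}w_i/|w|$ are at most $2\,j!$, and $\|\mathrm{pe}^{(m)}\|^2=\rho\varphi^m(2m)!/m!$.

*Gaussian variables.* If $v$ is smooth, then $W(v(w))$ has a version with smooth paths, and $\partial_IW(v)=W(\partial_Iv)$. Indeed, its expansion in an orthonormal basis converges in every Sobolev space on compact convex sets of weights with nonempty interior. For $s\ge2$,
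$$\|W(\partial_Iv)\|_s\le\sqrt s\,\|\partial_Iv\|.\tag{4}$$
It suffices below to bound pathwise derivatives in $L^2$. As $J$ is arbitrary, Taylor's formula then gives smoothness of the $L^2$-valued map.

*Dense layers.* Cauchy's estimate gives $|\phi^{(m)}(y)|\le Cm!(1+|y|)^C$ for real $y$. Thus (3) follows from Faà di Bruno's formula, Hölder's inequality and (4).

*Attention layers.* Fix the query position $b$, and let $\varrho_i=e^{G_{bi}}/\sum_lw_le^{G_{bl}}$. Since $\sum_iw_i\varrho_i=1$, both $[\,\cdot\,]_b$ and $[\,\cdot\,;\cdot\,]_b$ have the form
$$\sum_{i,i'}w_i\varrho_i\,w_{i'}\varrho_{i'}\,v_{ii'},$$
where the deterministic $v_{ii'}$ satisfy (3). Call the summation indices *free*. We have

$$\partial_mw_i=\mathbb 1_{i=m},\qquad \partial_m\varrho_i=\varrho_i\Bigl(\partial_mG_{bi}-\varrho_m-\sum_lw_l\varrho_l\,\partial_mG_{bl}\Bigr).$$

Each derivative $\partial_m$ therefore does one of three things:

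1. It creates an unsummed factor $\varrho_m$, possibly by fixing a free index to be $m$.
2. It creates a factor $\partial_mG$, at an existing index or at a new free one.
3. It falls on $v$ or on an existing derivative of $G$.

Hence $\partial_I$ produces at most $(5j+10)^j$ terms. In each, $\{1,\dots,j\}$ is split into sets $T,T_0,T_1,\dots,T_l$, and the norm of the term is at most

$$\max_{i,i'}\|\partial_{I(T_0)}v_{ii'}\|\cdot\prod_{s\in T}\varrho_{i_s}\cdot|Y|\cdot\prod_{c}\Bigl(\sum_iw_i\varrho_i|Y^c_i|\Bigr).\tag{5}$$

Here $I(T_0)$ is the subtuple indexed by $T_0$, and $c$ runs over at most $j+2$ free indices. The variables $Y$ and $Y_i^c$ are products of the Gaussian factors $\partial_{I(T_1)}G,\dots,\partial_{I(T_l)}G$, each used once overall.

Apply Hölder's inequality to the $L^2$ norm of (5), with exponent $q$ for $\prod_{s\in T}\varrho_{i_s}$ and exponent $\nu=(j+3)(4J+2)$ for each other random factor. This is allowed since $\frac12-\frac1q=\frac1{4J+2}$.

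For the first factor, note that a concave $U$ and a finite dimensional standard Gaussian $\xi$ satisfy
$$\mathbb Ee^{U(\xi)}\le\sup_ge^{U(g)-\|g\|^2/2}.$$
Indeed, $U(g)-\|g\|^2/2$ is at most its maximum minus $\|g-g_*\|^2/2$, where $g_*$ is the maximiser. Now $(\varrho_i)_i$ has the law of $(r_i^\ell(\lambda\xi;w))_i$ for some $\lambda\in[0,1]$, with $\xi$ in the span of the $k_i^\ell$. Since $\log r_i^\ell$ is concave in $g$,

$$\Bigl\|\prod_{s\in T}\varrho_{i_s}\Bigr\|_q\le\sup_ge^{-\|g\|^2/(2q)}\prod_{s\in T}r^\ell_{i_s}(g;w)\le B_{I(T)}(w).$$

The same argument gives $\|\varrho_i\|_2\le e^{\sigma^2}$. For a free index, Jensen's inequality for the probabilities $w_i\varrho_i$ then yields

$$\mathbb E\Bigl(\sum_iw_i\varrho_i|Y_i^c|\Bigr)^\nu\le\sum_iw_i\,\mathbb E\bigl[\varrho_i|Y_i^c|^\nu\bigr]\le e^{\sigma^2}\max_i\|Y_i^c\|_{2\nu}^\nu .$$

By Hölder's inequality, (4) and the induction hypothesis, the Gaussian factor indexed by $T_m$ contributes at most $J^{C|T_m|}B_{I(T_m)}$. Multiplying these bounds proves (3). ∎

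We record two consequences. First, for $|I|\le2J$,

$$|\partial_IF(w)|\le J^{CJ}B_I(w)\,\mathbb 1_{1/2\le|w|\le3/2}.\tag{6}$$

Second, taking $J=2$ and $|I|=1$ shows that the features are Lipschitz on the simplex in the $\ell_1$ norm. By homogeneity,

$$\|k_i^\ell(w)-k_i^\ell(\bar w)\|\le C\|w-\bar w\|_1/|w|.\tag{7}$$

#### A.1.2 Summation over positions

**Lemma 8.** *Let $m\le J$ and $\delta\le t\le J^{-2}$. Let $\bar w$ be a weight vector equal to $\delta$ on a set of positions $U$. Fix $\lambda_c\in(0,1]$ and $s_c\in[\lambda_c\delta,t]$ for $c\in[m]$. For a tuple $A=(i_1,\dots,i_m)$ of distinct elements of $U$, let $w^A$ be $\bar w$ with coordinate $i_c$ replaced by $s_c$. Then*

$$\delta^m\sum_A\max_{I'}|\partial_{(A,I')}F(w^A)|\le\frac{\exp\{\sigma^2J^2+CJ^{3/2}\}}{\lambda_1\cdots\lambda_m},$$

*where the maximum is over tuples with $|I'|\le\min\{J+1,\,2J-m\}$.*

*Proof.* Factors $J^{CJ}$ can be absorbed into the right-hand side. By (6), it suffices to bound $\delta^m\sum_A\max_{I'}B_{(A,I')}(w^A)$, summing over $A$ with $|w^A|\in[\frac12,\frac32]$. There are at most $J^{CJ}$ choices of $|I'|$ and of the labelled partition in (2), so we fix one.

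*The factors from $I'$.* If $\|g\|>\Gamma_T:=6\sigma|T|$, the bracket in (2) is less than its value at zero. We may thus restrict to $\|g\|\le\Gamma_T$. Suppose that $b_T$ members of $T$ come from $I'$, and bound their factors by $e^{\sigma\|g\|}$. Together with $e^{-\|g\|^2/(2q)}$, they contribute at most $e^{q\sigma^2b_T^2/2}$. Since $\sum_Tb_T\le J+1$, the product over blocks is at most $e^{\sigma^2J^2+CJ}$. It remains to show

$$\sum_A\prod_T\ \sup_{\|g\|\le\Gamma_T}\ \prod_{c\in T\cap[m]}\delta\,r_{i_c}^{\ell(T)}(g;w^A)\le\frac{e^{CJ^{3/2}}}{\lambda_1\cdots\lambda_m}.\tag{8}$$

*Reduction to a likelihood.* We use colour coding (Alon et al., 1995). Split $U$ into classes $U_1,\dots,U_m$ uniformly at random. A given $A$ lies in $U_1\times\dots\times U_m$ with probability $m^{-m}$. At the cost of a factor $m^m$, it is therefore enough to bound the sum over an arbitrary such product set.

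We have $\|w^A-\bar w\|_1\le Jt$ and $\Gamma_T\le12\sigma J$. By (7) and $J^2t\le1$, replacing each $k_i^\ell(w^A)$ by $k_i^\ell(\bar w)$ changes $r$ by a bounded factor. Moreover, $w^A\ge\lambda_c\delta$ on $U_c$. Keeping only $U_c$ in the denominator of $r$ gives

$$\delta\,r_{i_c}^{\ell}(g;w^A)\le\frac C{\lambda_c}\,\mathsf p_c(i_c\mid g),\qquad \mathsf p_c(i\mid g):=\frac{e^{\langle g,k_i^\ell(\bar w)\rangle}}{\sum_{j\in U_c}e^{\langle g,k_j^\ell(\bar w)\rangle}},$$

where $\ell$ labels the block containing $c$. We may now drop the restriction on $|w^A|$, and the sum factorises over blocks. Each factor is a sum of maximised likelihoods in the sense of Shtarkov (1987):

$$\mathcal S_T=\sum_{(i_c)_{c\in T\cap[m]}}\ \sup_{\|g\|\le\Gamma_T}\ \prod_{c\in T\cap[m]}\mathsf p_c(i_c\mid g).$$

*The regret bound.* The loss $g\mapsto-\log\mathsf p_c(i_c\mid g)$ is convex, with gradient of norm at most $\sigma$. By Lemma 11, the supremum in $\mathcal S_T$ is at most
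$$e^{\Gamma_T\sigma\sqrt J}\prod_c\mathsf p_c(i_c\mid g_c),$$
where $g_c$ depends only on the earlier indices in the block. This product sums to one, so $\mathcal S_T\le e^{\Gamma_T\sigma\sqrt J}$. Since $\sum_T\Gamma_T\le12\sigma J$, Equation (8) follows. ∎

#### A.1.3 Proof of Lemma 6

For $i\ne a$, define three operators acting on a function $v$ of the coordinate $w_i$:

$$\mathsf E_iv=(1-\pi)v(0)+\pi v(t),\qquad\mathsf S_iv=v(\delta),\qquad\mathsf D_iv=\int_\Delta v''(\theta\delta+\theta't)\,d\theta\,d\theta',$$

where $\Delta=\{\theta,\theta'\ge0:\theta+\theta'\le1\}$. The integral is the divided difference $v[0,\delta,t]$, so $\mathsf E_i=\mathsf S_i+(t-\delta)\delta\,\mathsf D_i$.

Expand $\mu(t)=\prod_{i\ne a}\mathsf E_i\,F$ in increasing order of $i$, stopping whenever $J$ factors $\mathsf D_i$ have appeared. This gives

$$\mu(t)=\sum_{m=0}^{J-1}(t-\delta)^m\mu_m(t)+(t-\delta)^JR(t),$$

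where, with all indices different from $a$ and with $w_a=t$,

$$\mu_m=\delta^m\sum_{|A|=m}\ \prod_{i\in A}\mathsf D_i\prod_{i\notin A}\mathsf S_i\,F,\qquad R=\delta^J\sum_{|A|=J}\ \prod_{i\in A}\mathsf D_i\prod_{\substack{i\notin A\\ i<\max A}}\mathsf S_i\prod_{i>\max A}\mathsf E_i\,F.$$

Define $P$ by dropping $R$ and replacing each $\mu_m$ by its Taylor polynomial of degree $J-m-1$ at $\delta$. Then $P(\delta)=\mu_0(\delta)=f(x,a)$, and

$$|\mu(t)-P(t)|\le t^J\Bigl(|R(t)|+\sum_{m<J}\frac{\sup_{[\delta,t]}|\mu_m^{(J-m)}|}{(J-m)!}\Bigr).\tag{9}$$

Inside the integrals defining $\mu_m$, differentiation in $t$ acts as $\partial_a+\sum_{i\in A}\theta_i'\partial_i$. The integrand of $\mu_m^{(J-m)}$ is thus a sum of $(m+1)^{J-m}$ derivatives $\partial_{(A,I')}F$ with $|I'|=J$, with coefficients in $[0,1]$. For fixed integration variables, apply Lemma 8 with $U=[N]\setminus\{a\}$ and $\lambda_c=\theta_c+\theta_c'$. Since $\int_\Delta(\theta+\theta')^{-1}=1$, we obtain
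$$|\mu_m^{(J-m)}|\le e^{\sigma^2J^2+CJ^{3/2}}.$$

For $R$, fix $M=\max A$, the integration variables, and the random weights after $M$. Apply Lemma 8 to the remaining $J-1$ indices $A'$, with $U=\{i<M\}\setminus\{a\}$ and $I'=(A',M,M)$. The unused factor $\delta=1/N$ pays for the sum over $M$. So $R$ satisfies the same bound, and (9) completes the proof. ∎

### A.2 Lower bounds and exact constants

In a residual network, either output feature has a direct summand $\lambda(x,a)h_a^1(x)$. Here $h^1$ is the NNGP feature of the first attention layer, and $c\le\lambda\le C$. Multiplication by $\lambda$ therefore maps functions of the first layer to functions of the network without increasing their norm. It thus suffices to prove the lower bounds for $h^1$.

The main tool is a version of the classical Szegő–Krein argument (see Koosis, 1988).

**Lemma 9 (Distance between sigmoids).** *Let $g\sim\mathcal N(m,s^2)$ with $s>0$, and let $u,u_1,\dots,u_M\in\mathbb R$ satisfy $\sum_je^{(u_j-u)/2}\le\frac12$. The squared $L^2$ distance from $\varsigma(g-u)$ to the span of $1,\varsigma(g-u_1),\dots,\varsigma(g-u_M)$ is at least*
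$$c_s\,e^{-(u-m)^2/(2s^2)},$$
*where $c_s>0$ depends only on $s$.*

*Proof.* By translation, assume $u=0$, and set $b_j=e^{u_j/2}$. Any residual is a rational function of $y=e^g$:
$$\mathcal E(y)=\frac y{y+1}-c_0-\sum_jc_j\frac y{y+b_j^2}.$$
The function
$$H(z)=\mathcal E(-z^2)\,\frac{1-z}{1+z}\prod_j\frac{z-b_j}{z+b_j}$$
is bounded and holomorphic on the closed right half-plane. On the imaginary axis, $|H(z)|=|\mathcal E(-z^2)|$. Also,
$$|H(1)|=\frac14\prod_j\frac{1-b_j}{1+b_j}\ge\frac14e^{-3\sum_jb_j}\ge\frac14e^{-3/2}.$$

Apply the Poisson–Jensen inequality at $z=1$ and substitute $z=\pm\mathrm ie^{g/2}$. This gives
$$\log|H(1)|\le\int\log|\mathcal E(e^g)|\,\omega(g)\,dg,\qquad\omega(g)=\frac1{2\pi\cosh(g/2)}.$$
Let $\gamma$ be the density of $g$. Jensen's inequality for the probability density $\omega$ yields
$$\log\int\mathcal E(e^g)^2\gamma(g)\,dg\ge2\log|H(1)|+\int\omega\log\frac\gamma\omega .$$
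Since $\omega$ is centred and has finite variance and entropy, the last integral is $-m^2/(2s^2)$ plus a constant depending only on $s$. ∎

*Proof of Theorem 2.* Let $k=|\Sigma|$, and name two letters $0$ and $1$. The logits $G_{yz}=\beta W(e_y\otimes e_z)$ form a nondegenerate Gaussian vector. Condition on all of them except $g=G_{01}$, and restrict to the event that the conditioned logits lie in $[-1,1]$. This event has positive probability. On it, $g\sim\mathcal N(m,s^2)$ with $|m|\le C$ and a fixed $s>0$.

The coefficient of $e_1$ in $h^1$ is the total attention paid to the letter $1$. Consider a short input with letter counts $n_z$. This coefficient does not depend on $g$ unless the query letter is $0$ and $n_1\ge1$. In that case it equals $\varsigma(g-u_j)$, with
$$e^{u_j}=\frac1{n_1}\sum_{z\ne1}n_ze^{G_{0z}}\le en.$$
There are at most $(n+1)^k$ such values $u_j$.

As the test input, take one $1$ and $36(n+1)^{2k+1}$ zeros, read at a zero. Its parameter satisfies $e^u=36(n+1)^{2k+1}e^{G_{00}}$, so $\sum_je^{(u_j-u)/2}\le e/6<\frac12$. By Lemma 9, every linear combination of short features has conditional mean squared error at least $e^{-C\log^2n}$ in the coefficient of $e_1$. This coefficient is a bounded linear functional on the span of the embeddings, so integrating over the event proves the claim. ∎

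*Proof of Theorem 3.* Let $g_y=G_{y1}-G_{y0}$. At query letter $y$,
$$h^1=e_0+(e_1-e_0)\,\varsigma(g_y-u),\qquad u=\log(n_0/n_1)\in[-\infty,\infty].$$
We have $\operatorname{Var}g_1\le\operatorname{Var}g_0=\sigma_1^2$, and the correlation $\vartheta$ of $g_0$ and $g_1$ satisfies $|\vartheta|<1$.

*A family of test functions.* Given nodes $u_j$ and a target $u_*$ as in Lemma 9, let $b(g_0)$ be the normalised residual of the orthogonal projection. It is centred. Write $b=\sum_{l\ge1}\hat b_lH_l(\tilde g_0)$, where $H_l$ are the orthonormal Hermite polynomials and $\tilde g_y$ is $g_y$ standardised. Set
$$\eta=\sum_{l\ge1}\hat b_l\,\frac{H_l(\tilde g_0)-\vartheta^lH_l(\tilde g_1)}{1-\vartheta^{2l}}.$$
Then $\mathbb E[\eta\mid g_0]=b$, $\mathbb E[\eta\mid g_1]=0$, and $\mathbb E\eta^2\le(1-\vartheta^2)^{-1}$.

Pairing $h^1$ with $\eta\,(e_1-e_0)/\|e_1-e_0\|^2$ gives a function of norm at most $C$. It vanishes at query letter $1$. At query letter $0$ it equals
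$$S(u)=\mathbb E[b(g_0)\varsigma(g_0-u)].$$
By construction, $S(u_j)=S(\pm\infty)=0$ and $S(u_*)\ge c\,e^{-u_*^2/(4\sigma_1^2)}$.

*Part (I).* Let $D=\lceil\log^3n\rceil$, and place nodes with spacing $1/(4D)$ across $[-\log n-1,\log n+1]$. There are $M=O(\log^4n)$ of them. Lemma 9 applies with $e^{u_*}=\lceil4enM^2\rceil$, which corresponds to one $1$ among $O(n\log^8n)$ zeros. This gives the stated lower bound.

The function $S$ is holomorphic and bounded by one on $|\operatorname{Im}u|<\pi/2$. Every real $u$ with $|u|\le\log n$ has at least $D$ zeros of $S$ within distance $\frac14$. Jensen's formula on the unit disc around $u$ gives $|S(u)|\le4^{-D}$. Short inputs have $|u|\le\log n$ or $u=\pm\infty$, so dividing by a constant proves (I).

*Part (II), lower bound.* Use the nodes $\log(j/l)$ with $1\le j,l\le n$. The resulting function vanishes on all short inputs. Since $\sum_{j,l}\sqrt{j/l}\le2n^2$, we may take $e^{u_*}=16n^4$. Hence
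$$V_n\ge c\exp\{-\log^2(16n^4)/(2\sigma_1^2)\}.$$

*Part (II), upper bound.* Fix the query letter $y$, and put $Y=e^{g_y}$. Inputs of length one provide $e_0$ and $e_1$. We therefore need to approximate $Y/(Y+s)$ by a combination of $1$ and the functions $Y/(Y+s_j)$, where the $s_j$ are ratios $n_0/n_1$ of short sequences. By exchanging the letters, we may assume $s\ge1$; only $\operatorname{Var}g_y\le\sigma_1^2$ will be used.

Let $s_1,\dots,s_M$ be the distinct fractions in $[\frac14,\frac12]$ with denominator at most $n/2$. The standard count of Farey fractions gives $M\ge cn^2$. We use a Chebyshev–Markov rational function (see Borwein & Erdélyi, 1995). With $\Lambda=n^4/\log^6n$, set

$$z^2=\frac Y{Y-\Lambda},\qquad z_j=\sqrt{\frac{s_j}{s_j+\Lambda}},\qquad Q(z)=\prod_j\frac{z+z_j}{z-z_j},\qquad\mathcal T=\frac{Q+Q^{-1}}2 .$$

As $\mathcal T$ is even in $z$, it is a rational function of $Y$. It is finite at infinity, and its only poles are simple ones at the points $-s_j$. Therefore
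$$\frac Y{Y+s}\Bigl(1-\frac{\mathcal T(Y)}{\mathcal T(-s)}\Bigr)$$
is an admissible approximation, with error at most $|\mathcal T(Y)/\mathcal T(-s)|$.

On $z>\max_jz_j$, both $Q$ and $(Q+Q^{-1})/2$ exceed one and decrease. The point $Y=-s$ corresponds to some $z\in(\max_jz_j,1)$. Consequently,
$$\mathcal T(-s)\ge\tfrac12Q(1)\ge\tfrac12e^{2\sum_jz_j}\ge\tfrac12e^{c\log^3n}.$$
If $0<Y<\Lambda$, then $z$ is imaginary and $|\mathcal T(Y)|\le1$. If $Y>\Lambda$, then $z>1$ and the error is at most one. Altogether,
$$V_n\le C\bigl(e^{-c\log^3n}+e^{-\log^2\Lambda/(2\sigma_1^2)}\bigr),$$
which completes the proof. ∎

### A.3 The $d^{-1}$ scaling and continuous tokens

*Proof of Proposition 4.* Complexify the feature spaces and extend their inner products bilinearly. We claim that each feature is bounded and holomorphic on a complex $\ell_1$-neighbourhood of the simplex, with radius and bound independent of $x$ and $N$.

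Suppose this holds for the input of a layer. By Cauchy's estimate, after shrinking the radius, the input is as close as we wish to its value at a nearby point of the simplex. Then $\sum_iw_i$, $\sum_iw_ie^{G_{ai}}$ and $\epsilon+\langle h_a,h_a\rangle$ have real parts bounded below. Since $\mathrm{pe}$ is entire, this handles all layers except the dense ones. For those, $\phi(W(h_a\oplus b))$ and $\phi'(W(h_a\oplus b))$ are bounded in $L^2$ once $\|\operatorname{Im}h_a\|$ is small, by the growth assumption. They are holomorphic by Morera's theorem along complex lines in $h_a$. This proves the claim.

Cauchy's estimate now gives $|\partial_IF|\le C^J|I|!$ for $|I|\le2J$. Equation (9) used only smoothness, so it still holds. Since $\delta^m\binom Nm\le1/m!$ and $(m+1)^{J-m}(J+m)!\le(2J)!$,

$$|\mu(t)-P(t)|\le(Ct)^J\sum_{m=0}^J\frac{(2J)!}{m!\,(J-m)!}\le(CJt)^J.$$

If $f$ vanishes on short inputs, then $|\mu(t)|\le C(e/4)^n$ for $t\ge4/n$. Lemma 10 on $[4/n,16/n]$ gives
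$$|f(x,a)|\le3^J\bigl[(CJ/n)^J+C(e/4)^n\bigr].$$
Taking $J=\lfloor cn\rfloor$ with $c$ small concludes the proof. ∎

*Proof of Proposition 5.* The features are continuous in the tokens, so we may allow all tokens in the open set. Fix a query token $z\ne0$. Then $h_a(x)=\nabla L_x(\theta)$, where
$$L_x(\theta)=\log\sum_ie^{\langle\theta,x_i\rangle},\qquad\theta\sim\mathcal N(0,\beta^2\|z\|^2\,\mathrm{Id}).$$
On inputs with this query token, any $f$ of finite norm equals $\mathbb E\langle b(\theta),\nabla L_x(\theta)\rangle$ for some $b\in L^2$.

Suppose that $f$ vanishes up to length three. Subtracting its values at $(z)$ and $(z,z,z+tv)$ gives
$$\mathbb E\bigl[\langle b,v\rangle\,\varsigma(t\langle\theta,v\rangle-\log2)\bigr]=0$$
for every $v$ and all small $t$. Differentiating $j$ times at zero,
$$\varsigma^{(j)}(-\log2)\,\mathbb E\bigl[\langle b,v\rangle\langle\theta,v\rangle^j\bigr]=0.$$
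We have $\varsigma^{(j)}(\log Y)=YA_j(-Y)/(1+Y)^{j+1}$, where the Eulerian polynomial $A_j$ is monic with integer coefficients. It cannot vanish at $-\frac12$, so the expectation is zero for every $j$.

Powers of linear forms span all polynomials. Hence $\mathbb E\langle b,\nabla L\rangle=0$ for every polynomial $L$. Polynomials are dense in the Gaussian Sobolev space $W^{1,2}$, which contains the Lipschitz function $L_x$. Thus $f$ vanishes at all lengths, and the case $z=0$ follows by continuity.

For $V_2>0$, consider the even part of a feature under $W\mapsto-W$. Up to length two, it is the mean of the tokens, so it is deterministic throughout the closed span of these features. At $(z,z,z+v)$, with query token $z\ne0$ and $v\ne0$, it is
$$z+\tfrac v2\bigl[\varsigma(\langle\theta,v\rangle-\log2)+\varsigma(-\langle\theta,v\rangle-\log2)\bigr].$$
The bracket equals $\frac23$ at $\langle\theta,v\rangle=0$ and tends to one at infinity. This feature therefore lies outside the closed span. ∎

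### A.4 Auxiliary results

**Lemma 10 (Chebyshev; see Borwein & Erdélyi, 1995).** *If $P$ is a polynomial of degree at most $J$ with values in a real normed space, and $0\le t\le t_0<t_1$, then*
$$\|P(t)\|\le\Bigl(\frac{\sqrt{t_1}+\sqrt{t_0}}{\sqrt{t_1}-\sqrt{t_0}}\Bigr)^J\sup_{[t_0,t_1]}\|P\|.$$

The scalar case is the extremal growth property of Chebyshev polynomials. The general case follows by applying a norming functional.

**Lemma 11 (Online gradient descent; Zinkevich, 2003).** *Let $l_1,\dots,l_m$ be differentiable convex functions on a Hilbert space, with gradients of norm at most $\sigma$. Let $\Gamma>0$, $g_1=0$, and $g_{c+1}=g_c-\frac{\Gamma}{\sigma\sqrt m}\nabla l_c(g_c)$. Then*
$$\sum_cl_c(g_c)\le\inf_{\|g\|\le\Gamma}\sum_cl_c(g)+\Gamma\sigma\sqrt m .$$
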